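\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_*}
\newcommand{\Ps}{\mathrm{Pr}_*}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{The Locality of Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard analysis of the profile maximum likelihood (PML) estimator pays for the complexity of the entire profile, even when a task depends on a small part of it. We prove that PML is \emph{local}. For every distribution over $k$ symbols and every sample size $n$, its expected profile is within $\polylog(k)$ of the true one, in squared Hellinger distance, on every window of multiplicities. This theorem and its methods give the following guarantees for the unmodified estimator.

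\smallskip\noindent
\textbf{Additive property estimation} PML tracks all linear estimators on the same sample, and estimates support coverage with the minimax exponent at every extrapolation ratio.

\smallskip\noindent
\textbf{$\boldsymbol\alpha$-R\'enyi entropy estimation} The PML plug-in estimator is sample-optimal, jointly in $k$ and the accuracy $\varepsilon$, for every positive order $\alpha\ne1$.

\smallskip\noindent
\textbf{Truncated PML} For all $t$ at once, PML is an $\exp(-t\polylog(nk))$-approximate maximizer of the $t$-truncated profile probability.

\smallskip\noindent
\textbf{Uniformity testing} Thresholding the $\ell_2$ distance from PML to uniform is optimal up to logarithmic factors for all $\varepsilon$, and up to a constant for $\varepsilon\ge k^{-1/4+c}$.
\end{abstract}

\section{Introduction}
\subsection{Distributions and their properties}
Let $\cX$ be an alphabet of size $k\ge2$ and let $\Delta_\cX$ be the set of distributions over it. Probabilities may vanish, so $k$ is only an upper bound on the support size. A \emph{property} is a real function of the distribution. It is \emph{symmetric} if it ignores the labels, and \emph{additive} if it has the form $\sum_xf(p(x))$. Two families recur below.
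\begin{itemize}
\item \textbf{Support coverage} $C_N(p):=\sum_x(1-(1-p(x))^N)$ says how many symbols $N$ draws are expected to reveal.
\item \textbf{The power sum} $P_\alpha(p):=\sum_xp(x)^\alpha$ determines the \emph{$\alpha$-R\'enyi entropy} $H_\alpha(p):=(1-\alpha)^{-1}\log P_\alpha(p)$, for positive $\alpha\neq1$.
\end{itemize}

\subsection{Problems of interest}
We observe $n$ independent draws from an unknown $p\in\Delta_\cX$. Let $\mu_x$ be the \emph{multiplicity} of symbol $x$ in the sample, and let $\varphi_t$, $t\ge0$, count the symbols of multiplicity $t$. The vector $\varphi=(\varphi_t)$ is the \emph{profile}.

\subsubsection*{Profile estimation}
Write $\pi_a(t):=e^{-a}a^t/t!$. The (Poissonized) \emph{expected profile} of $p$ is
\[
m_p(t):=\sum_x\pi_{np(x)}(t).
\]
A multiplicity near $t$ fluctuates by about $\sqrt t$. We therefore cut the multiplicities into \emph{windows} $W_i:=\{t\in\mathbb Z:i^2\le t<(i+1)^2\}$, $i\ge0$, and ask for an estimate of $m_p$ that is accurate on each of them.

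\subsubsection*{Property estimation}
The \emph{sample complexity} of a property is the least $n$ at which some estimator has error below $\varepsilon$ with probability at least $2/3$, for every $p$. An estimator is \emph{sample-optimal} if it needs at most a constant multiple of this number.

\subsubsection*{Property testing: Uniformity testing}
Let $p_u$ be uniform over $\cX$. A tester must distinguish $p=p_u$ from $\|p-p_u\|_1\ge\varepsilon$ with probability at least $2/3$.

\subsection{Profile maximum likelihood}
For $q\in\Delta_\cX$, let $q(\varphi)$ be the probability that $n$ draws from $q$ have profile $\varphi$. The \emph{PML} estimate~\cite{OSVZ} is a maximizer $p_\varphi$ of $q(\varphi)$ over $\Delta_\cX$. Our results hold for every maximizer.

The optimality of PML is usually derived from one inequality, $p_\varphi(\varphi)\ge p(\varphi)$. It shows that PML matches any estimator whose error probability is below $\exp(-3\sqrt n)$~\cite{ADOS}, or, after chaining, below $\exp(-n^{1/3+c})$~\cite{HS}. This inequality controls only the total misfit to the profile. It leaves open that all of the misfit lies in the few windows on which a given task depends.

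Hao and Orlitsky~\cite{HO} avoided this difficulty by changing the estimator. Their \emph{truncated PML} (TPML) maximizes the probability $q(\varphi^t)$ of the truncated profile $\varphi^t:=(\varphi_1,\ldots,\varphi_t)$, and they proved stronger results for it than for PML. Their theorems on PML itself restrict the accuracy, the R\'enyi order, or the underlying distribution, and they conjectured that several restrictions of this kind are unnecessary. We show that PML does not need to be truncated. It fits every part of the profile almost as well as an estimator built for that part alone.

\section{New results and implications}
\subsection{New results}
Below, $p\in\Delta_\cX$, $n\ge1$, and $\varepsilon,\delta\in(0,1)$ are arbitrary. We put $L:=C_0+\lceil\log(k/\delta)\rceil$, where $C_0$ is a large absolute integer. Note that $L$ does not depend on $n$.

\subsubsection*{Profile estimation}
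\begin{Theorem}\label{thm:local}
With probability at least $1-\delta$, for all $i\ge0$,
\[
\sum_{t\in W_i}\Big(\sqrt{m_{p_\varphi}(t)}-\sqrt{m_p(t)}\Big)^2\le L^{\cO(1)}.
\]
\end{Theorem}

\subsubsection*{Additive property estimation}
A \emph{linear} estimator has the form $\sum_tg(t)\varphi_t$. Let $M(s):=\sum_x\exp(-|\sqrt s-\sqrt{np(x)}|/L)$, a smoothed count of the symbols whose expected multiplicity is near $s$.
\begin{Theorem}\label{thm:linear}
With probability at least $1-\delta$, for all sequences $g$ of at most polynomial growth,
\[
\Big|\sum_{t\ge0}g(t)\big(m_{p_\varphi}(t)-\varphi_t\big)\Big|
\le L^{\cO(1)}\sum_{s\ge1}|g(s+1)-2g(s)+g(s-1)|\sqrt{sM(s)}.
\]
\end{Theorem}
Theorem~\ref{thm:local} also yields the following.
\begin{Corollary}\label{cor:cover}
With probability at least $1-\delta$, for all $N\ge n$,
\[
|C_N(p_\varphi)-C_N(p)|/N\le L^{\cO(1)}\,n^{-\min\{1/2,\;n/N\}}.
\]
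\end{Corollary}

\subsubsection*{R\'enyi entropy estimation}
The notation $\Omega_\alpha$ hides a sufficiently large constant that depends only on $\alpha$.
\begin{Theorem}\label{thm:nonint}
For non-integer $\alpha>0$, if
\[
n=\Omega_\alpha\Big(\frac{k^{\max\{1,1/\alpha\}}}{\varepsilon^{1/\alpha}\log k}+\frac{k^{|1-1/\alpha|}}{\varepsilon^2}\Big),
\]
then $\Pr(|H_\alpha(p_\varphi)-H_\alpha(p)|\ge\varepsilon)\le1/3$.
\end{Theorem}
\begin{Theorem}\label{thm:int}
For integer $\alpha>1$, the same conclusion holds if $n=\Omega_\alpha(\|p\|_\alpha^{-1}/\varepsilon^2)$. In particular, it holds for every $p$ if $n=\Omega_\alpha(k^{1-1/\alpha}/\varepsilon^2)$.
\end{Theorem}

\subsubsection*{Truncated PML}
Let $\delta_t:=\exp(-t\,(C_0+\log(nk/\delta))^{C_1})$, where $C_1$ is a large absolute constant.
\begin{Theorem}\label{thm:tpml}
With probability at least $1-\delta$, we have $p_\varphi(\varphi^t)\ge\delta_t$ for all $1\le t\le n$. In particular, $p_\varphi$ maximizes each truncated profile probability up to the factor $\delta_t$.
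\end{Theorem}
\begin{Corollary}\label{cor:comp}
Let $f$ be any symmetric property. Suppose that an estimator depending only on $\varphi^t$ errs by more than $\varepsilon$ with probability less than $\delta_t$, under every distribution in $\Delta_\cX$. Then $\Pr(|f(p_\varphi)-f(p)|>2\varepsilon)\le\delta+\delta_t$.
\end{Corollary}

\subsubsection*{Uniformity testing}
Consider the tester that rejects uniformity exactly when $\|p_\varphi-p_u\|_2\ge3\varepsilon/(4\sqrt k)$.
\begin{Theorem}\label{thm:test}
This tester distinguishes $p=p_u$ from $\|p-p_u\|_2\ge\varepsilon/\sqrt k$, and hence from $\|p-p_u\|_1\ge\varepsilon$, with probability at least $2/3$, if either
\begin{enumerate}
\item $n\ge\polylog(k)\cdot\sqrt k/\varepsilon^2$, or
\item $n=\Omega_c(\sqrt k/\varepsilon^2)$ and $n\le k^{1-c}$, where $c>0$ is any constant.
\end{enumerate}
\end{Theorem}

Section~\ref{sec:prior} compares these results with earlier work. Sections~\ref{sec:local} to~\ref{sec:test} prove them in order, and Section~\ref{sec:end} lists what remains open.

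\subsection{Implications}
\textbf{Theorem~\ref{thm:local}} says that the error of PML cannot concentrate. The windows beyond the first $n^{1/3}$ carry expected profile mass $\cO(n^{1/3})$, so summing the theorem gives a total error of $n^{1/3}L^{\cO(1)}$, the scale of the global theory. No window receives more than a polylogarithmic share. For example, the expected missing mass $m_{p_\varphi}(1)/n$ is within $L^{\cO(1)}\sqrt{m_p(1)+1}/n$ of the truth, which is the accuracy of the Good--Turing estimator up to logarithmic factors.

\textbf{Theorem~\ref{thm:linear}} compares PML with a linear estimator at the \emph{same} sample size, and requires no concentration of that estimator. If $\sum_tg(t)\varphi_t$ has Poissonized bias at most $B$ for $f$ over $\Delta_\cX$, then it differs from $f(p_\varphi)$ by at most $B$ plus the displayed remainder. Keeping the sample size matters in \textbf{Corollary~\ref{cor:cover}}, where a constant-factor loss in $n$ would change the exponent. That exponent is the minimax one for predicting unseen species~\cite[Theorem~11]{PW}.

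\textbf{Theorems~\ref{thm:nonint} and~\ref{thm:int}} match the lower bounds of~\cite{Wang} and~\cite{AOST}. A single distribution estimate, with no tuning parameter and no knowledge of $\alpha$ or $\varepsilon$, is thus sample-optimal for every positive order $\alpha\ne1$.

\textbf{Theorem~\ref{thm:tpml}} replaces the factor $\exp(n^{1/3+c})$ of the competitive analysis by $\exp(\polylog(nk))$, for every task that can be solved from the polylogarithmic multiplicities. The property need not be additive.

\textbf{Theorem~\ref{thm:test}} shows that the restriction on $\varepsilon$ in the testing theorem of~\cite{HO} can be dropped, as conjectured there. It also removes the logarithmic factors in almost all of the range that theorem covers.

\section{Related work and comparisons}\label{sec:prior}
\subsection{Competitive analysis and truncation}
Acharya, Das, Orlitsky, and Suresh~\cite{ADOS} proved that PML is sample-optimal for four properties at moderate accuracy. Hao and Orlitsky~\cite{HO} extended this to a broad Lipschitz class, with a fourfold larger sample. They later obtained a distribution-dependent competitive factor, which still measures the whole profile~\cite{HO20}. Han and Shiragur~\cite{HS} reached the exponent $1/3$. Han~\cite{Han} showed that it cannot be improved for general properties, and asked for tight analyses of specific ones. TPML~\cite{HO} and the pseudo-PML of Charikar, Shiragur, and Sidford~\cite{CSS} bypass the exponent by discarding part of the profile, chosen with the task in view.

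The closest work concerns a different estimator, the nonparametric maximum likelihood estimator (NPMLE) of a Poisson mixture. It is a convex relaxation of PML, a link used in~\cite{HNSW} to bound the KL regret of PML. Han, Mart\'inez Le\'on, and Qian~\cite{HMQ} proved the NPMLE analogues of Theorem~\ref{thm:local} and Corollary~\ref{cor:cover}. They also showed that in the mixture model, a constant error per window, in our normalization, is unavoidable.

\subsection{Comparison I: Theorems~\ref{thm:local}, \ref{thm:linear}, \ref{thm:tpml} and related work}
The second half of our proof of Theorem~\ref{thm:local} follows the plan of~\cite{HMQ}: perturb the mixing measure locally, and control the boundary effects by polynomial approximation. Their theorem does not imply ours. It covers approximate maximizers of the mixture likelihood, but its bound includes their \emph{global} likelihood deficit. The PML objective is a non-concave permanent, which does not split into a sum over symbols. The new ingredient is Lemma~\ref{lem:block}, which converts optimality for this permanent into a mixture inequality at a purely local cost. Theorems~\ref{thm:linear} and~\ref{thm:tpml} use the lemma a second time, to determine how PML assigns multiplicities to symbols.

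The permanent bound in Lemma~\ref{lem:perm} is a variant of known results. Anari, Charikar, Shiragur, and Sidford~\cite{ACSS} treat low nonnegative rank, and the Gaussian-integral argument follows Han and Niles-Weed~\cite{HN}.

\subsection{R\'enyi entropy estimation}
Acharya, Orlitsky, Suresh, and Tyagi~\cite{AOST} determined the sample complexity for integer orders, and Obremski and Skorski~\cite{OS} gave the form that depends on $\|p\|_\alpha$. Wang~\cite{Wang} recently showed that the expression in Theorem~\ref{thm:nonint} is the sample complexity for non-integer orders. The lower bounds hold for large $k$ and small $\varepsilon$. All of these works build a separate estimator for each $\alpha$.

\subsection{Comparison II: Theorems~\ref{thm:nonint}, \ref{thm:int} and related work}
For PML, Theorems~2 and~3 of~\cite{HO} cover non-integer $\alpha>3/4$ when $k$ is large in terms of $\varepsilon$, with exponentially high confidence. Their Theorem~4 covers integer orders, with a suboptimal dependence on $\varepsilon$ and under the assumption $H_\alpha(p)\le(\log n)/4$. That assumption excludes the distributions for which $k^{1-1/\alpha}$ samples are needed. At constant confidence, we remove all of these restrictions.

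\subsection{Uniformity testing}
The sample complexity is $\Theta(\sqrt k/\varepsilon^2)$, and counting collisions attains it~\cite{Pan,DGPP}. Our tester is that of~\cite[Theorem~6]{HO} without its preliminary check of the largest multiplicity. That theorem assumes $\varepsilon=\tilde\Omega(k^{-1/4})$, loses logarithmic factors, and has confidence $1-k^{-2}$. A majority vote over $\cO(\log k)$ runs gives ours the same confidence. A link between collisions and the profile likelihood near $p_u$ is noted in~\cite{HO20}.

\section{Profile estimation}\label{sec:local}
\subsection{Proof outline of Theorem~\ref{thm:local}}
First, we fix the sample and study the posterior assignment of its multiplicities to the entries of $p_\varphi$. Optimality forces this assignment to have short range. Second, we resample a block of nearby entries from an arbitrary measure. The Poisson kernel has low rank on such a block, so the fact that resampling cannot raise the likelihood becomes an inequality between Poisson mixtures. Third, we apply this inequality to a measure that moves $p_\varphi$ toward $p$ near one window. Finally, we show that a large local error would make the gain from this move exceed the sampling noise.

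\subsection{Technical details}
\paragraph{Notation}
Let $\lambda_x:=np(x)$ and $\theta_x:=np_\varphi(x)$. Let $G$ and $\hat G$ be the measures on $[0,\infty)$ with a unit mass at each $\lambda_x$ and at each $\theta_x$, respectively. For $J\subseteq\cX$, let $\hat G_J$ be the part of $\hat G$ coming from $J$. For a finite signed measure $Q$ put $\pi_Q(t):=\int\pi_a(t)\,dQ(a)$, and write $|Q|$ for the mass of a nonnegative $Q$. Abbreviate
\[
m:=\pi_G=m_p,\qquad\hat m:=\pi_{\hat G}=m_{p_\varphi},\qquad\hat m_J:=\pi_{\hat G_J}.
\]
For a set $I$ of integers, $m(I)$ and $\varphi(I)$ denote sums over $I$. The words \emph{distance} and \emph{width} refer to $d(a,b):=|\sqrt a-\sqrt b|$. About $L$ we use only that it is an integer of size at least $C_0+\log(k/\delta)$.

Let $\beta(t):=(t+1)^{-1/2}$ and $\kl(t,a):=t\log(t/a)-t+a$. Stirling's formula and $1-1/z\le\log z\le z-1$ give
\begin{equation}\label{eq:poi}
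\tfrac13\beta(t)e^{-\kl(t,a)}\le\pi_a(t)\le\beta(t)e^{-\kl(t,a)},\qquad
d(t,a)^2\le\kl(t,a)\le(t-a)^2/a.
\end{equation}
A random nonnegative integer $Y$ is \emph{sub-Poisson with parameter $a$} if $\EE z^Y\le e^{a(z-1)}$ for all $z>0$. Poisson and binomial variables of mean $a$ are examples. Expanding at $z=1$, and applying Chernoff's bound with~\eqref{eq:poi}, gives for $u\ge0$
\begin{equation}\label{eq:sub}
\EE Y=a,\quad\EE Y(Y-1)\le a^2,\quad
\Pr\big(\pm(\sqrt Y-\sqrt a)\ge u\big)\le e^{-u^2},\quad
\Pr(Y=t)\le\frac{3\pi_a(t)}{\beta(t)}.
\end{equation}

\paragraph{The PML posterior}
For $a\in[0,\infty)^\cX$ define
\[
Z(a):=\sum_\sigma\prod_x\pi_{a_x}(\mu_{\sigma(x)}),
\]
where $\sigma$ ranges over the permutations of $\cX$. Then $Z(a)/\prod_t\varphi_t!$ is the probability that independent Poisson counts with means $a_x$ have profile $\varphi$. For $a=cq$ with $q\in\Delta_\cX$, this probability is $\pi_c(n)q(\varphi)$. Hence $\theta$ maximizes $Z$ over the whole orthant.

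Draw $\sigma$ with probability proportional to its term in $Z(\theta)$, and set $Y_x:=\mu_{\sigma(x)}$. We write $\Ps$ and $\Es$ for this randomness, with the sample held fixed, and $\nu_x$ for the law of $Y_x$. For $J\subseteq\cX$ let $Z_J:=\perm[\pi_{\theta_x}(Y_{x'})]_{x,x'\in J}$.

\begin{Lemma}\label{lem:post}
Let $J\subseteq\cX$ have size $r\ge1$.
\begin{enumerate}
\item $\sum_{x\in J}Y_x$ is sub-Poisson with parameter $\sum_{x\in J}\theta_x$.
\item For every probability measure $Q$, $\ \Es\big[r!\prod_{x\in J}\pi_Q(Y_x)\big/Z_J\big]\le1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Multiplying the coordinates of $\theta$ in $J$ by $z$ multiplies $Z$ by $e^{-(z-1)\sum_J\theta_x}\Es z^{\sum_JY_x}$. This factor is at most $1$, which proves the first claim.

Now replace those coordinates by independent draws from $Q$. The expectation of $Z$ is
\[
\sum_\sigma\prod_{x\in J}\pi_Q(\mu_{\sigma(x)})\prod_{x\notin J}\pi_{\theta_x}(\mu_{\sigma(x)})\le Z(\theta).
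\]
Group the permutations by their values outside $J$. A group contributes $r!\prod_J\pi_Q(Y_x)\prod_{J^c}\pi_{\theta_x}(Y_x)$ to the left side, and has posterior probability $Z_J\prod_{J^c}\pi_{\theta_x}(Y_x)/Z(\theta)$. Discarding the groups of probability zero proves the second claim.
\end{proof}

The consequence $\Es Y_x=\theta_x$ is the fixed-point equation of the EM algorithm for PML~\cite{OSVZ}. By~\eqref{eq:sub}, the event
\[
\cE:=\{d(Y_x,\theta_x)\le L\text{ for all }x\}
\quad\text{satisfies}\quad\Ps(\cE)\ge1-2ke^{-L^2}.
\]

\paragraph{The block inequality}
\begin{Lemma}\label{lem:perm}
A nonnegative $r\times r$ matrix $A$ of rank at most $\rho$ satisfies
\[
\perm A\le(r+1)^\rho\,\frac{r!}{r^r}\prod_i\sum_jA_{ij}.
\]
\end{Lemma}
\begin{proof}
By adding a small constant to all entries and passing to the limit, we may assume that $A$ is positive of rank $\rho'\le\rho+1$. Sinkhorn's theorem~\cite{Sin} gives $A_{ij}=a_iS_{ij}b_j$ with $a_i,b_j>0$ and $S$ doubly stochastic. By the weighted AM--GM inequality, the product of the row sums is at least $\prod_ia_i\prod_jb_j$. So it suffices to bound $\perm S$.

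The singular values of $S$ are at most $1$. Thus $S=UV^{\mathsf T}$ for real $r\times\rho'$ matrices of operator norm at most $1$. Let $z$ be a standard complex Gaussian vector in $\mathbb C^{\rho'}$. Wick's formula and AM--GM give
\[
\perm S=\EE\prod_i(Uz)_i\prod_j\overline{(Vz)_j}
\le\EE\Big(\frac{\|z\|^2}r\Big)^r=\binom{r+\rho'-1}{r}\frac{r!}{r^r}\le(r+1)^\rho\frac{r!}{r^r}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:block}
Let $\cZ\subset[0,\infty)$ be a closed interval of width at most $R$, where $R\ge L$. Let $J=J_1\sqcup J_2$ be a set of symbols with $\theta_x\in\cZ$. Suppose that real sequences $u_1,u_2$ and a finite nonnegative measure $Q$ satisfy
\[
\hat m_{J_1}(t)e^{u_1(t)}+\hat m_{J_2}(t)e^{u_2(t)}\le\pi_Q(t)\qquad\text{for all integers }t\in\cZ.
\]
Then, writing $j(x)$ for the index of the part containing $x$,
\[
\Es\Big[\mathbf 1\{Y_x\in\cZ\ \forall x\in J\}\exp\sum_{x\in J}u_{j(x)}(Y_x)\Big]
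\le\exp\big(|Q|-|J|+\cO(R^2L)\big).
\]
\end{Lemma}
\begin{proof}
Assume $r:=|J|\ge1$, as the other case is trivial. Condition on the multiset $\{y_1,\ldots,y_r\}\subset\cZ$ of values assigned to $J$. The conditional expectation is $\perm A/Z_J$, where $A_{ix}:=\pi_{\theta_x}(y_i)e^{u_{j(x)}(y_i)}$.

There is a nonnegative matrix $\tilde A$ of rank $\cO(R^2)$ with $\tilde A\le A\le e^{1/k}\tilde A$ entrywise. To see this, let $a$ be the left endpoint of $\cZ$. If $a\le R^2$, then $A$ has at most $4R^2+1$ distinct rows and we take $\tilde A=A$. Otherwise, up to row and column factors, $\pi_\theta(y)$ equals $\exp((y-a)\log(\theta/a))$, and the exponent lies in $[0,9R^2]$. Truncating the exponential series at degree $\cO(R^2)$ causes a relative error of at most $e^{-R^2}$. Each remaining term has rank one on $J_1$ and on $J_2$.

By Lemma~\ref{lem:perm} and the hypothesis,
\[
\perm A\le e^{\cO(R^2L)}\frac{r!}{r^r}\prod_i\pi_Q(y_i).
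\]
Apply Lemma~\ref{lem:post} to $Q/|Q|$ and use $(|Q|/r)^r\le e^{|Q|-r}$.
\end{proof}

\paragraph{Typical samples}
Call the sample \emph{typical} if $d(\mu_x,\lambda_x)\le L$ for all $x$ and, with a suitable absolute constant,
\begin{equation}\label{eq:typ}
|\varphi(I)-m(I)|=\cO\big(\sqrt{L\,m(I)}+L\big)\qquad\text{for all intervals }I\text{ of integers}.
\end{equation}
\begin{Lemma}\label{lem:typ}
If a set of symbols has probability at most $1-\gamma$, then the law of its multiplicities has density at most $5/\sqrt\gamma$ with respect to that of independent $\Poi(\lambda_x)$ counts. The sample is typical with probability at least $1-\delta$.
\end{Lemma}
\begin{proof}
The density has the form $\pi_a(t)/\pi_n(n)$ with $a\ge\gamma n$. By~\eqref{eq:poi}, $\pi_a(t)\le\pi_a(\lfloor a\rfloor)\le a^{-1/2}$ and $\pi_n(n)\ge\beta(n)/3$. This proves the first claim.

The condition on $d(\mu_x,\lambda_x)$ follows from~\eqref{eq:sub}. For~\eqref{eq:typ}, omit the most likely symbol, which changes $\varphi(I)$ and $m(I)$ by at most $1$. We may then assume independent Poisson counts, at the cost of a factor $5\sqrt k$ in the failure probability. Since $m$ has total mass $k$, the nonnegative integers split into at most $2k+1$ intervals, each a singleton or of $m$-mass at most $1$. Apply Bernstein's inequality to the $\cO(k^2)$ unions of consecutive intervals. Every $I$ lies between two such unions whose masses differ by at most $2$.
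\end{proof}

From now on the sample is typical, and the argument is deterministic.

\paragraph{A local perturbation}
Fix a window $W_i$. If $(i+1)^2\le L^{16}$, set $t_0:=L^{16}$ and $\iota:=0$. Otherwise set $t_0:=(i+1)^2$ and $\iota:=1$. Define
\[
b:=\frac{\sqrt{t_0}}{L^6},\qquad
\ell:=\Big\lfloor\frac{\sqrt{t_0}}{L^2}\Big\rfloor,\qquad
w(a):=\frac1{4+(a/t_0)^b+\iota\,(t_0/a)^b},
\]
with $w(0)$ defined by continuity. Then $0\le w\le1/4$, and $w\ge1/7$ on $W_i$.

Cover the integers of $[t_0e^{-4L/b},t_0e^{4L/b}]$, from left to right, by disjoint \emph{cells} of $\ell+1$ consecutive integers. If $\iota=0$, also make each smaller nonnegative integer a cell by itself. There are $\cO(L^{16})$ cells. Their union $I$ contains $W_i$ and has width $\cO(L^8)$. From the formula for $w$:
\begin{itemize}
\item $w\ge e^{-5L}$ on $I$;
\item $w(a)\le e^{-3L}$ if $a$ is within distance $L$ of a nonnegative integer outside $I$;
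\item $w(a)\ge1/4-e^{-3L}$ if $a$ is within distance $L$ of a singleton cell.
\end{itemize}
Let $\Delta:=G-\hat G$. The perturbed measure is $G':=\hat G+w\Delta=(1-w)\hat G+wG$. Define
\[
D:=m-\hat m,\qquad V:=\pi_{w\Delta},\qquad h:=\pi_{G'}+\beta=\hat m+V+\beta,\qquad u:=(V/h)\mathbf 1_I.
\]
Note that $\beta\le h\le m+\hat m+\beta$ and $u<1$. The second property of $w$, with~\eqref{eq:poi} and~\eqref{eq:sub}, shows that $|V|\le\beta$ outside $I$ and $\sum_{t\notin I}|V(t)|\le1$.

We claim that the perturbation gains little:
\begin{equation}\label{eq:gain}
\sum_{t\in I}\big(\varphi_tu(t)-V(t)\big)\le\cO(L^{17}).
\end{equation}
Let $J$ consist of the symbols with $\theta_x$ within distance $L$ of $I$, and let $\cZ$ be the $2L$-neighborhood of $I$. Let $B$ be the measure with mass $3e^4$ at $(j+1)^2$ for each window $W_j$ that meets $\cZ$. Then $|B|=\cO(L^8)$, and $\pi_B\ge\beta$ on $\cZ$ by~\eqref{eq:poi}. Put
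\[
Q:=(1-w)\hat G_J+wG+2B.
\]
On $\cZ$ we have $\pi_Q\ge\hat m_J+V+2\beta$. Outside $I$, this is at least $\hat m_J=\hat m_Je^u$. On $I$, we have $\hat m\le\hat m_J+\beta$ by~\eqref{eq:poi}, so
\[
\hat m_Je^u\le\frac{\hat m+\beta}{1-u}=h\le\pi_Q.
\]
Since $w(\theta_x)\le e^{-3L}$ for $x\notin J$, we also have $|Q|-|J|\le\sum_{t\in I}V(t)+\cO(L^8)$. On the event $\cE$, the symbols of $J$ receive values in $\cZ$, and they receive every multiplicity that lies in $I$. Hence $\sum_{x\in J}u(Y_x)=\sum_t\varphi_tu(t)$ on $\cE$. As $\Ps(\cE)\ge1/2$, Lemma~\ref{lem:block} with $u_1=u_2=u$ gives~\eqref{eq:gain}.

\paragraph{Regularity on cells}
For a cell $K$, let $w_K,h_K,\beta_K$ be the values at its left endpoint, and let $A_K:=\beta_K+\max_K|D|$. Write $\|\xi\|_{\rm var}$ for the maximum of $|\xi|$ plus the total variation of $\xi$. The next lemma is proved in Appendix~\ref{sec:app}.
\begin{Lemma}\label{lem:cell}
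On every cell $K$:
\begin{enumerate}
\item $w=\Theta(w_K)$, $h=\Theta(h_K)$, and $w_Km+\hat m=\cO(h_K)$;
\item $|V-w_KD|=\cO(L^{-2}w_KA_K)$;
\item $|K|A_K^2=\cO\big(L^2\sum_{t\in K}D(t)^2+|K|\beta_K^2\big)$;
\item $u$ is uniformly within $\cO(1/k)$ of a function $\tilde u$ with $\|\tilde u\|_{\rm var}=\cO(L^2w_KA_K/h_K)$.
\end{enumerate}
\end{Lemma}

\paragraph{Final analysis}
Define
\[
X_K:=\frac{w_K}{h_K}\sum_{t\in K}D(t)^2,\qquad X_K':=\frac{w_K}{h_K}|K|A_K^2.
\]
Since $|K|\beta_K=\cO(1)$, part~3 of the lemma gives $X_K'=\cO(L^2X_K+1)$.

We first replace $\varphi_t$ by $m(t)$ in~\eqref{eq:gain}. On $K$ we have $mu-V=V(D-V)/h-\beta u$. Writing $V=w_KD+E$,
\[
V(D-V)\ge\tfrac34w_KD^2-|DE|-E^2\ge\tfrac12w_KD^2-2E^2/w_K.
\]
By parts~1 and~2, and because $L\ge C_0$, there is an absolute $c>0$ such that
\begin{equation}\label{eq:mean}
\sum_{t\in K}\big(m(t)u(t)-V(t)\big)\ge3cX_K-\cO(L^{-4}X_K'+1)\ge2cX_K-\cO(1).
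\end{equation}
Next we bound the noise. Part~1 gives $w_Km(K)=\cO(|K|h_K)$ and $w_KA_K=\cO(h_K)$. Summation by parts, \eqref{eq:typ}, and part~4 therefore yield
\begin{align*}
\Big|\sum_{t\in K}(\varphi_t-m(t))u(t)\Big|
&=\cO\Big(\frac{L^2w_KA_K}{h_K}\big(\sqrt{L\,m(K)}+L\big)+1\Big)\\
&=\cO\big(L^{5/2}\sqrt{X_K'}+L^3\big)\le cX_K+\cO(L^7).
\end{align*}
Combine this with~\eqref{eq:mean}, sum over the cells, and compare with~\eqref{eq:gain}. We obtain $\sum_KX_K=\cO(L^{23})$. Finally,
\[
(\sqrt m-\sqrt{\hat m})^2\le D^2/(m+\hat m)\le2D^2/h+\beta,
\]
as one sees by comparing $m+\hat m$ with $\beta$. Since $w\ge1/7$ on $W_i$ and $\beta(W_i)\le3$, the sum over $W_i$ is $\cO(L^{23})$. Thus the bound of Theorem~\ref{thm:local} holds for every typical sample.\qed

\section{Additive property estimation}
\subsection{Proof of Theorem~\ref{thm:linear}}
Let the sample be typical. The sequences $\hat m$ and $\varphi$ both have mass $k$ and first moment $n$. Summing by parts twice,
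\[
\sum_tg(t)(\hat m(t)-\varphi_t)=\sum_{s\ge1}\big(g(s+1)-2g(s)+g(s-1)\big)\Psi(s),
\quad\Psi(s):=\sum_t(t-s)_+(\hat m(t)-\varphi_t).
\]
Fix $s\ge1$ and write $M:=M(s)$. We show that $|\Psi(s)|\le L^{\cO(1)}\sqrt{sM}$.

\paragraph{Reduction to nearby symbols}
We have $\varphi=\sum_x\nu_x$, and $\nu_x$ has the same mean as $\pi_{\theta_x}$. Therefore
\[
\Psi(s)=\sum_{x:\theta_x\le s}\sum_t(t-s)_+\big(\pi_{\theta_x}(t)-\nu_x(t)\big)
+\sum_{x:\theta_x>s}\sum_t(s-t)_+\big(\pi_{\theta_x}(t)-\nu_x(t)\big).
\]
Integrating the tail bound in~\eqref{eq:sub} shows that symbol $x$ contributes $\cO(\sqrt s\,e^{-d(s,\theta_x)^2})$. Because $\cE$ is nonempty and the sample is typical, the $\theta_x$ can be matched to the $\lambda_x$ within distance $2L$. So $\sum_xe^{-d(s,\theta_x)/L}=\cO(M)$, and $|\Psi(s)|=\cO(\sqrt s\,M)$. This settles the case $M\le1$.

Assume $M>1$. Let $I$ be the set of nonnegative integers within distance $L$ of $s$, and let $J:=\{x:d(\theta_x,s)\le2L\}$. Then $|J|$, $m(I)$, and $\hat m(I)$ are all $\cO(M)$. Let $J_1:=\{x\in J:\theta_x\le s\}$ and $J_2:=J\setminus J_1$. With $\Lambda:=3L^2\sqrt s$, define the $[0,1]$-valued functions
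\[
\xi_1(t):=(t-s)_+\mathbf 1_I(t)/\Lambda,\qquad\xi_2(t):=(s-t)_+\mathbf 1_I(t)/\Lambda.
\]
By~\eqref{eq:sub}, the symbols outside $J$ and the values outside $I$ contribute $\cO(\sqrt s)$ in total. Hence
\begin{equation}\label{eq:psi}
\Psi(s)/\Lambda=\sum_t\big(\hat m_{J_1}\xi_1+\hat m_{J_2}\xi_2\big)(t)-\Es\sum_{x\in J}\xi_{j(x)}(Y_x)+\cO(1).
\end{equation}

\paragraph{Splitting the profile}
Let $r:=\hat m_{J_1}/\hat m_J$, with $r\equiv1$ if $J_2$ is empty. The sequence $t!s^{-t}\hat m_{J_1}(t)$ is nonincreasing, and its analogue for $J_2$ is nondecreasing. So $r$ is nonincreasing, and $\bar\xi:=r\xi_1+(1-r)\xi_2$ has $\|\bar\xi\|_{\rm var}=\cO(1)$. The first sum in~\eqref{eq:psi} equals $\sum_t\hat m(t)\bar\xi(t)+\cO(1)$.

For real $\gamma$, let $u_j:=\gamma(\xi_j-\bar\xi)-\gamma^2/8$. Hoeffding's lemma gives $re^{u_1}+(1-r)e^{u_2}\le1$. We may thus apply Lemma~\ref{lem:block} with $Q=\hat G_J$ and with $\cZ$ the $3L$-neighborhood of $s$. For $S:=\sum_{x\in J}(\xi_{j(x)}-\bar\xi)(Y_x)$, it gives
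\[
\Es[e^{\gamma S}\mid\cE]\le\exp\big(\gamma^2|J|/8+\cO(L^3)\big).
\]
Jensen's inequality and optimization over $\gamma$ yield $|\Es[S\mid\cE]|=\cO(\sqrt{ML^3})$. On $\cE$ we have $\sum_{x\in J}\bar\xi(Y_x)=\sum_t\varphi_t\bar\xi(t)$, and conditioning on $\cE$ changes the expectation in~\eqref{eq:psi} by $\cO(k^2e^{-L^2})$. Consequently,
\[
\Psi(s)/\Lambda=\sum_t(\hat m(t)-\varphi_t)\bar\xi(t)+\cO(\sqrt{ML^3}).
\]
The set $I$ meets $\cO(L)$ windows. By Theorem~\ref{thm:local} and Cauchy--Schwarz, $\sum_I|\hat m-m|\le L^{\cO(1)}\sqrt M$. By~\eqref{eq:typ} and summation by parts, $|\sum_t(m(t)-\varphi_t)\bar\xi(t)|=\cO(L\sqrt M)$. This proves the bound on $\Psi(s)$.\qed

We record an estimate for later use. Grouping terms by windows shows that for every fixed real $\gamma$ and all $a\ge0$,
\begin{equation}\label{eq:sum}
\sum_{s\ge1}s^\gamma e^{-d(s,a)/(2L)}\le L^{\cO_\gamma(1)}(1+a)^{\gamma+1/2}.
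\end{equation}

\subsection{Proof of Corollary~\ref{cor:cover}}
We have $\sum_ii^2(m+\hat m)(W_i)\le2n$. Theorem~\ref{thm:local} and two applications of Cauchy--Schwarz give
\[
\sum_{t\ge1}|\hat m(t)-m(t)|\le L^{\cO(1)}\sum_{i\ge1}\sqrt{(m+\hat m)(W_i)}\le L^{\cO(1)}\sqrt n.
\]
The same bound holds for $|\hat m(0)-m(0)|$, since the total masses agree. We now use the three-lines argument of~\cite{PW}. Let
\[
F(\zeta):=\frac1{1+\zeta}\sum_x(e^{-\zeta\theta_x}-e^{-\zeta\lambda_x})
=\frac1{1+\zeta}\sum_t(\hat m(t)-m(t))(1-\zeta)^t.
\]
Then $|F|\le2n$ when $\operatorname{Re}\zeta\ge0$, and $|F|\le L^{\cO(1)}\sqrt n$ when $|1-\zeta|\le1$. The map $\zeta\mapsto1/\zeta$ takes the region between these two boundaries to the strip $0\le\operatorname{Re}z\le1/2$. By Hadamard's three-lines theorem, $|F(\tau)|\le L^{\cO(1)}n^{1-1/\tau}$ for real $\tau\ge2$. The points $\tau\in[1,2]$ lie in the disc. Take $\tau=N/n$ and use $0\le e^{-Ny}-(1-y)^N=\cO(y)$ on $[0,1]$. This gives $|C_N(p_\varphi)-C_N(p)|\le(1+\tau)|F(\tau)|+\cO(1)$, as required.\qed

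\section{$\boldsymbol\alpha$-R\'enyi entropy estimation}
All constants in this section may depend on $\alpha$. It suffices to show that $\sum_x\theta_x^\alpha$ approximates $\sum_x\lambda_x^\alpha$ with relative error a small multiple of $\varepsilon$.

Let $g_0(t):=\Gamma(t+1)/\Gamma(t+1-\alpha)$, as in~\cite{Gra}. For integer $\alpha$ this is the falling factorial. Since $g_0(t)=(1+t)^\alpha+\cO((1+t)^{\alpha-1})$, the mean value theorem gives
\[
|g_0(t)-a^\alpha|=\cO\big((1+a)^{\alpha-1/2}(1+d(t,a))^{\cO(1)}\big).
\]
Hence every sub-Poisson $Y$ with parameter $a$ satisfies
\begin{equation}\label{eq:mom}
\EE(g_0(Y)-a^\alpha)^2=\cO((1+a)^{2\alpha-1}).
\end{equation}

\begin{Lemma}\label{lem:var}
Let $F(a):=\EE g(\Poi(a))$. Suppose that $\EE(g(Y)-F(a))^2\le v(a)$ whenever $Y$ is $\Poi(a)$, or is binomial with mean $a\ge1/3$. Then $\EE\big(\sum_x(g(\mu_x)-F(\lambda_x))\big)^2=\cO(\sum_xv(\lambda_x))$.
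\end{Lemma}
\begin{proof}
Split $\cX$ greedily into at most six groups, each a single symbol of probability above $1/3$ or a set of probability at most $2/3$. The hypothesis covers the former, and Lemma~\ref{lem:typ} reduces the latter to independent Poisson counts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonint}: Non-integer $\alpha$}
We construct a linear estimator and compare PML with it through Theorem~\ref{thm:linear}. The series for the incomplete gamma function~\cite[(8.7.3)]{DLMF} states that
\[
a^\alpha=\EE g_0(\Poi(a))+\frac1{\Gamma(-\alpha)}\int_1^\infty e^{-ya}y^{-1-\alpha}\,dy.
\]
We approximate the integral by a Laguerre expansion, a form of the smoothing in~\cite{OSW}. Let $\mathsf L_i$ be the Laguerre polynomials and $z:=(y-1)/(y+1)$. By~\cite[\S\S18.5, 18.12, 18.14]{DLMF},
\[
e^{-ya}=(1-z)\sum_{i\ge0}z^ie^{-a}\mathsf L_i(2a),\qquad
e^{-a}\mathsf L_i(2a)=\sum_{t\le i}\binom it(-2)^t\pi_a(t)\in[-1,1].
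\]
Let $r:=\lceil(\log k)/20\rceil$. Keeping only the terms $i<r$ causes an error of at most $z^r\le e^{-r/y}$, and $\int_1^\infty e^{-r/y}y^{-1-\alpha}dy\le\Gamma(\alpha)r^{-\alpha}$. Integrating the retained terms gives a sequence $g_1$, supported on $t<r$ and bounded by $\cO(3^r)=\cO(k^{1/16})$, such that $g:=g_0+g_1$ satisfies
\begin{equation}\label{eq:bias}
F(a):=\EE g(\Poi(a))=a^\alpha+\cO((\log k)^{-\alpha})\qquad\text{for all }a\ge0.
\end{equation}
Let $\mathcal V:=\sum_x(1+\lambda_x)^{2\alpha-1}$. By~\eqref{eq:mom}, Lemma~\ref{lem:var}, and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:fluct}
\Big|\sum_xg(\mu_x)-\sum_xF(\lambda_x)\Big|=\cO(\sqrt{\mathcal V}+k^{0.6}).
\end{equation}

Apply Theorem~\ref{thm:linear} to $g$ with $\delta=0.1$. The contribution of $g_1$ to the remainder is $\cO(k^{0.6})$. The second difference of $g_0$ at $s$ is $\alpha(\alpha-1)\Gamma(s)/\Gamma(s+2-\alpha)=\cO(s^{\alpha-2})$. By Cauchy--Schwarz against $\sum_ss^{-1.1}<\infty$, and by~\eqref{eq:sum}, the square of the contribution of $g_0$ is at most
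\[
L^{\cO(1)}\sum_{s\ge1}s^{2\alpha-1.9}M(s)\le L^{\cO(1)}\sum_x(1+\lambda_x)^{2\alpha-1.4}\le\mathcal V+kL^{\cO(1)}.
\]
The last step separates the symbols according to whether $(1+\lambda_x)^{0.4}$ exceeds the preceding power of $L$. So~\eqref{eq:fluct} also holds with $\theta$ in place of $\lambda$. Together with~\eqref{eq:bias}, with probability at least $0.8$,
\[
\Big|\sum_x\theta_x^\alpha-\sum_x\lambda_x^\alpha\Big|=\cO\big(k(\log k)^{-\alpha}+\sqrt{\mathcal V}\big).
\]

Divide by $\sum_x\lambda_x^\alpha\ge n^\alpha\min\{1,k^{1-\alpha}\}$. The first term becomes at most $(k^{\max\{1,1/\alpha\}}/(n\log k))^\alpha$. If $\alpha\le1/2$, then $\mathcal V\le k$ and the second term is absorbed by the first. If $\alpha>1/2$, then $\mathcal V=\cO(k+n^{2\alpha-1}P_{2\alpha-1}(p))$, and the additional relative error has square
\[
\cO\Big(\frac{P_{2\alpha-1}(p)}{nP_\alpha(p)^2}\Big)=\cO\Big(\frac{k^{|1-1/\alpha|}}n\Big).
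\]
For $\alpha>1$ this follows from $\|p\|_{2\alpha-1}\le\|p\|_\alpha$ and $\|p\|_\alpha\ge k^{1/\alpha-1}$. For $\alpha<1$ it follows from H\"older's inequality and $\|p\|_\alpha\ge1$. The assumed sample size makes both terms small multiples of $\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:int}: Integer $\alpha>1$}
Here the sample may contain only a constant number of $\alpha$-fold collisions, so we cannot afford any factor of $\log k$. We combine Lemma~\ref{lem:post} with an argument that does not involve $k$. Define
\[
\chi_x:=\sum_t\frac{(\nu_x(t)-\pi_{\theta_x}(t))^2}{\nu_x(t)+\pi_{\theta_x}(t)}\le2,\qquad
\chi:=\sum_x\chi_x,\qquad U_\alpha:=\sum_xg_0(\mu_x),
\]
where $0/0:=0$.

\paragraph{From misfit to power sums}
We have
\begin{equation}\label{eq:chi}
|\theta_x^\alpha-\Es g_0(Y_x)|=\cO\Big(\sqrt{\chi_x\,\theta_x^\alpha(1+\theta_x)^{\alpha-2}}\Big).
\end{equation}
Indeed, put $a=\theta_x$ and $\xi(t):=g_0(t)-a^\alpha-\alpha a^{\alpha-1}(t-a)$. Both $\nu_x$ and $\pi_a$ have mean $a$, so the left side equals $|\sum_t\xi(t)(\nu_x(t)-\pi_a(t))|$. By Cauchy--Schwarz, it suffices to bound the second moment of $\xi$ under a sub-Poisson law. For $a\ge1$, Taylor's formula gives $|\xi(t)|=\cO(a^{\alpha-1}(1+d(t,a))^{2\alpha})$, so this moment is $\cO(a^{2\alpha-2})$. For $a<1$, the values $t<\alpha$ have $\xi(t)^2=\cO(a^{2\alpha-2})=\cO(a^\alpha)$. The values $t\ge\alpha$ contribute $\cO(a^\alpha)$ by the last bound in~\eqref{eq:sub}.

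\paragraph{From likelihood to misfit}
Let $u_x:=(\nu_x-\pi_{\theta_x})/(2(\nu_x+\pi_{\theta_x}))$, so that $|u_x|\le1/2$. Let $\mathsf P$ be the product of the laws $\pi_{\theta_x}$, and let $\mathsf P'$ be the product of the laws proportional to $\pi_{\theta_x}e^{u_x}$. The posterior law of $(Y_x)$ is $\mathsf P$ conditioned on the profile, so
\[
\Es\exp\sum_xu_x(Y_x)=\frac{\mathsf P'(\varphi)}{\mathsf P(\varphi)}\prod_x\sum_t\pi_{\theta_x}(t)e^{u_x(t)}.
\]
Apply Jensen's inequality on the left, and $e^u\le1+u+u^2$ on the right. Since $\sum_t(\nu_x-\pi_{\theta_x})u_x=\chi_x/2$ and $\sum_t\pi_{\theta_x}u_x^2\le\chi_x/4$,
\begin{equation}\label{eq:tilt}
\chi\le4\log\frac{\mathsf P'(\varphi)}{\mathsf P(\varphi)},
\qquad\text{where}\quad
\mathsf P(\varphi)=\pi_n(n)p_\varphi(\varphi)\ge\frac{p(\varphi)}{3\sqrt{n+1}}.
\end{equation}
Both probabilities may be polynomially small in $n$, because the prevalences $\varphi_t$ with $t<\alpha$ fluctuate. The next proof shows that these factors cancel.

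\begin{Lemma}\label{lem:sparse}
Let $s:=\max\{1,\|\lambda\|_\alpha\}$. With probability at least $0.9$, we have $\chi=\cO(s)$ and $|\sum_x\theta_x^\alpha-U_\alpha|=\cO(s^{\alpha-1/2})$.
\end{Lemma}
\begin{proof}
\emph{Lower bound on $\mathsf P(\varphi)$.} For $1\le t<\alpha$, let $v_t:=\EE\varphi_t+s^\alpha$. At most $s^\alpha$ symbols have $\lambda_x>1$, and their $\lambda_x$ sum to at most $s^\alpha$. The other symbols satisfy
\[
\Pr(\mu_x\ge t)\le\binom ntp(x)^t\le e\Pr(\mu_x=t).
\]
So $n\le ev_1$, and $\Phi_t:=\sum_{j\ge t}\varphi_j$ has mean at most $ev_t$. Multinomial counts are negatively associated~\cite{JP}, which gives $\Var\Phi_j\le\EE\Phi_j$ for all $j$. Hence $\varphi_t=\Phi_t-\Phi_{t+1}$ has variance $\cO(v_t)$. Also $\EE U_\alpha\le s^\alpha$. For a large constant $C$, with probability at least $0.95$ the profile lies in the set $\mathcal T$ defined by
\[
\sum_{t\ge\alpha}t^\alpha\varphi_t\le Cs^\alpha,\qquad
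|\varphi_t-\EE\varphi_t|\le C\sqrt{v_t}\quad(1\le t<\alpha).
\]
With $\tau=s^{1-\alpha}$, the number of choices of $(\varphi_t)_{t\ge\alpha}$ is at most
\[
e^{\tau Cs^\alpha}\prod_{t\ge1}(1-e^{-\tau t^\alpha})^{-1}=\exp(\cO(s+\tau^{-1/\alpha}))=e^{\cO(s)}.
\]
The entries $\varphi_0$ and $\varphi_1$ are determined by the others. Thus $|\mathcal T|\le e^{\cO(s)}\prod_{2\le t<\alpha}\sqrt{v_t}$. With probability at least $0.9$, both $\varphi\in\mathcal T$ and $p(\varphi)\ge1/(20|\mathcal T|)$. On $\mathcal T$ we have $v_t=\cO(s^\alpha(\varphi_t+1))$. Using $n\le ev_1$ in~\eqref{eq:tilt},
\[
\mathsf P(\varphi)\ge e^{-\cO(s)}\prod_{1\le t<\alpha}(\varphi_t+1)^{-1/2}.
\]

\emph{Upper bound on $\mathsf P'(\varphi)$.} A sum of independent Bernoulli variables with means at most $3/4$ takes the value $j$ with probability $\cO((j+1)^{-1/2})$. If its mean is below $j/2$, this is Chebyshev's inequality. Otherwise its variance is at least $j/8$, and the standard bound $\cO(\Var^{-1/2})$ on the largest atom of a Bernoulli sum applies.

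Let $\hat s:=\max\{1,\|\theta\|_\alpha\}$. Under $\mathsf P'$, reveal the counts of the at most $\hat s^\alpha$ symbols with $\theta_x>1$, and all counts of size at least $\alpha$. Then, for $t=\alpha-1,\ldots,1$, reveal which remaining symbols have count $t$. Given the past, they do so independently. Each has probability at most $e/(e+1)<3/4$, because $\pi_a(t)\le\pi_a(0)$ for $a\le1$. To produce the profile $\varphi$, their number must equal a prescribed value that is at least $\varphi_t-\hat s^\alpha$. Therefore
\[
\mathsf P'(\varphi)\le(2\hat s)^{\cO(1)}\prod_{1\le t<\alpha}(\varphi_t+1)^{-1/2}.
\]

\emph{Conclusion.} Let $\rho:=s+\hat s$. By~\eqref{eq:tilt}, $\chi=\cO(\rho)$. Sum~\eqref{eq:chi} over $x$. The symbols with $\theta_x>\sqrt\rho$ contribute $\cO(\sum\theta_x^{\alpha-1})=\cO(\rho^{\alpha-1/2})$. By Cauchy--Schwarz, the others contribute
\[
\cO\big((\rho\cdot\rho^\alpha\cdot\rho^{\alpha/2-1})^{1/2}\big)=\cO(\rho^{3\alpha/4})=\cO(\rho^{\alpha-1/2}),
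\]
as $\alpha\ge2$. Hence $|\sum_x\theta_x^\alpha-U_\alpha|=\cO(\rho^{\alpha-1/2})$. Since $U_\alpha=\cO(s^\alpha)$ on $\mathcal T$, this forces $\hat s=\cO(s)$, and both claims follow.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:int}, $s=n\|p\|_\alpha=\Omega(\varepsilon^{-2})$. We have $\EE g_0(\Poi(a))=a^\alpha$, and $\EE g_0(\Poi(a))^2=\cO(a^\alpha)$ for $a\le1$. By~\eqref{eq:mom}, Lemma~\ref{lem:var} applies with $v(a)=\cO(a^\alpha+a^{2\alpha-1})$. So $|U_\alpha-s^\alpha|=\cO(s^{\alpha-1/2})$ with probability at least $0.9$. Together with Lemma~\ref{lem:sparse}, the relative error of $\sum_x\theta_x^\alpha$ is $\cO(s^{-1/2})$ with probability at least $0.8$.\qed

\section{Truncated PML}
\subsection{Proof of Theorem~\ref{thm:tpml}}
In this section take $L:=C_0+\lceil\log(nk/\delta)\rceil$, and let the sample be typical. Fix $1\le t\le n$ and put $a_j:=(\sqrt t+jL)^2$. Let
\[
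J_1:=\{x:\theta_x\le a_1\},\qquad J:=\{x:\theta_x\le a_3\},\qquad J_2:=J\setminus J_1,
\]
and let $r:=\hat m_{J_1}/\hat m_J$, with $0/0:=0$. Let $\psi$ be the profile of $(Y_x)_{x\in J_1}$, and let $y:=\sum_{x\notin J_1}Y_x$. On $\cE$, the profile $\psi$ agrees with $\varphi$ up to $t$ and vanishes beyond $a_2$, and every multiplicity up to $a_2$ is assigned to $J$. We find an outcome in $\cE$ for which $\psi$ and $y$ are likely under independent $\Poi(\theta_x)$ counts.

\paragraph{Choosing an outcome}
Given reals $\gamma_s$ for $s\le a_2$, let $u_2(s):=-\log(1+r(s)(e^{\gamma_s}-1))$ and $u_1(s):=\gamma_s+u_2(s)$. Set both to zero beyond $a_2$. Lemma~\ref{lem:block}, with $Q=\hat G_J$ and $\cZ=[0,a_4]$, gives
\[
\Es\Big[\mathbf 1_\cE\exp\sum_{s\le a_2}\big(\gamma_s\psi_s-r(s)\varphi_s(e^{\gamma_s}-1)\big)\Big]\le e^{\cO(tL^3)}.
\]
Optimizing over $\gamma$, each particular value of $\psi$ occurs together with $\cE$ with probability at most $\exp(\cO(tL^3)-\sum_s\kl(\psi_s,r(s)\varphi_s))$. There are at most $(k+1)^{a_2+1}=e^{\cO(tL^3)}$ values. So with posterior probability at least $0.9$, the event $\cE$ holds and $\sum_{s\le a_2}d(\psi_s,r(s)\varphi_s)^2=\cO(tL^3)$.

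For $s\le a_2$, we have $d(\varphi_s,m(s))^2=\cO(L)$ by~\eqref{eq:typ}, and $\hat m(s)-\hat m_J(s)\le1$ by~\eqref{eq:poi}. With Theorem~\ref{thm:local}, this gives $\sum_{s\le a_2}d(\varphi_s,\hat m_J(s))^2\le tL^{\cO(1)}$. Since $r\le1$, the triangle inequality yields
\begin{equation}\label{eq:thin}
\sum_{s\le a_2}d(\psi_s,\hat m_{J_1}(s))^2\le tL^{\cO(1)}.
\end{equation}
Let $k_1:=|J_1|$ and $\vartheta:=\sum_{x\notin J_1}\theta_x$. Each of the following also has posterior probability at least $0.9$:
\begin{equation}\label{eq:three}
\psi_s\le e^{2L}\hat m_{J_1}(s)\ \ \forall s,\qquad
\pi_\vartheta(y)\ge e^{-2L},\qquad
Z_{J_1}\ge\frac{k_1!}{10}\prod_{x\in J_1}\frac{\hat m_{J_1}(Y_x)}{k_1}.
\end{equation}
Indeed, all counts are at most $n$. By Lemma~\ref{lem:post}, the last bound in~\eqref{eq:sub}, and Markov's inequality, each of the first two fails with probability at most $3(n+1)^{3/2}e^{-2L}$. The third is Markov's inequality applied to part~2 of Lemma~\ref{lem:post}, and is trivial if $k_1=0$. Fix an outcome in $\cE$ that satisfies~\eqref{eq:thin} and~\eqref{eq:three}.

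\paragraph{Its probability}
Draw independent $\Poi(\theta_x)$ counts. The symbols of $J_1$ have profile $\psi$ with probability
\[
\frac{Z_{J_1}}{\prod_s\psi_s!}\ge\frac1{10\,\pi_{k_1}(k_1)}\prod_s\pi_{\hat m_{J_1}(s)}(\psi_s)\ge\exp(-tL^{\cO(1)}).
\]
For the last step, the factors with $s>a_2$ have product at least $\exp(-ke^{-L^2})$. For the other factors, use~\eqref{eq:poi}, \eqref{eq:thin}, and the inequality $\kl(z,a)=\cO(L\,d(z,a)^2)$ for $z\le e^{2L}a$. This inequality follows from~\eqref{eq:poi} if $z\le4a$, and from $\kl(z,a)\le z\log(z/a)$ otherwise.

Independently, with probability at least $e^{-2L}-ke^{-L^2}\ge e^{-3L}$, the other symbols have total count $y$ and all have counts above $t$. When both events occur, the total count is $n$ and the truncated profile is $\varphi^t$. Conditioning on the total count can only increase this probability. Hence $p_\varphi(\varphi^t)\ge\exp(-tL^{\cO(1)})$.\qed

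\subsection{Proof of Corollary~\ref{cor:comp}}
We argue as in~\cite{ADOS}. With probability at least $1-\delta-\delta_t$, the estimate computed from $\varphi^t$ is within $\varepsilon$ of $f(p)$, and $p_\varphi(\varphi^t)\ge\delta_t$. The estimate is then also within $\varepsilon$ of $f(p_\varphi)$. Otherwise the estimator would fail under $p_\varphi$ with probability at least $\delta_t$.\qed

\section{Uniformity testing}\label{sec:test}
\subsection{PML and collisions}
Let $U_2=\sum_x\mu_x(\mu_x-1)$. By Lemma~\ref{lem:post} and~\eqref{eq:sub}, every sample satisfies
\begin{equation}\label{eq:coll}
n^2\|p_\varphi\|_2^2=\sum_x\theta_x^2\ge U_2.
\end{equation}
We recall the analysis of collisions from~\cite{DGPP}. Let $r:=\|p-p_u\|_2$. The U-statistic $\hat P:=U_2/(n(n-1))$ has mean $1/k+r^2$. For $X\sim p$, we have $\Var p(X)\le\sum_xp(x)(p(x)-1/k)^2\le r^2/k+r^3$. Hence
\[
\Var\hat P=\cO\Big(\frac{1/k+r^2}{n^2}+\frac{r^2/k+r^3}n\Big).
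\]
If $n$ is at least a large multiple of $\sqrt k/\varepsilon^2$, then with probability at least $0.9$,
\begin{equation}\label{eq:ustat}
|\hat P-1/k-r^2|\le\max\{r^2,\varepsilon^2/k\}/20.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:test}}
Assume~\eqref{eq:ustat}. If $r\ge\varepsilon/\sqrt k$, then~\eqref{eq:coll} gives
\[
\|p_\varphi-p_u\|_2^2\ge(1-1/n)\hat P-1/k\ge0.8\,r^2,
\]
and the tester rejects.

Now let $p=p_u$. Then $U_2\le2n^2/k$ and $\|p_\varphi-p_u\|_2^2\le\varepsilon^2/(20k)+(\sum_x\theta_x^2-U_2)/n^2$. So the tester accepts if
\[
\sum_x\theta_x^2-U_2\le\Lambda n/\sqrt k\qquad\text{and}\qquad n\ge2\Lambda\sqrt k/\varepsilon^2
\]
for some $\Lambda$. By~\eqref{eq:chi} with $\alpha=2$, we have $\sum_x\theta_x^2-U_2=\cO((\chi\sum_x\theta_x^2)^{1/2})$, and therefore $\sum_x\theta_x^2-U_2=\cO(\sqrt{\chi U_2}+\chi)$. Since $n\ge\sqrt k$, the first condition holds with $\Lambda=\cO(1+\chi)$. There are three cases, and each bound below holds with probability at least $0.9$.
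\begin{itemize}
\item \textbf{Case 1: $n\le k^{1-c}$.} For $\alpha=\lceil1/c\rceil+1$ we have $\sum_x\lambda_x^\alpha\le1$. Lemma~\ref{lem:sparse} gives $\chi=\cO_c(1)$.
\item \textbf{Case 2: $n\le k$.} With probability at least $0.95$, all multiplicities are $\cO(\log k)$. There are $e^{\cO(\log^2k)}$ such profiles, so $p(\varphi)\ge e^{-\cO(\log^2k)}$ with probability at least $0.9$. By~\eqref{eq:tilt}, $\chi=\cO(\log^2k)$.
\item \textbf{Case 3: $n>k$.} Apply Theorem~\ref{thm:linear} to $g(t)=t(t-1)$ with $\delta=0.1$. Here $M(s)=ke^{-d(s,n/k)/L}$, so~\eqref{eq:sum} gives the first condition with $\Lambda=L^{\cO(1)}$.
\end{itemize}
Case~1 proves the second part of the theorem, and Cases~2 and~3 prove the first.\qed

\section{Conclusion and future directions}\label{sec:end}
Although PML maximizes one global likelihood, it fits every window of the profile to polylogarithmic accuracy. It approximates TPML at all truncation levels, tracks linear estimators without a larger sample, and is sample-optimal for R\'enyi entropy of every positive order $\alpha\ne1$.

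Several questions remain. We have not removed the logarithmic factors from Theorem~\ref{thm:test} when $n\ge k^{1-o(1)}$. The exponent $23$ in our proof of Theorem~\ref{thm:local} was not optimized, and Theorems~\ref{thm:nonint} and~\ref{thm:int} do not address the dependence on the confidence level. Finally, our results concern exact maximizers. The proof of Theorem~\ref{thm:local} uses only that the likelihood cannot be improved on one interval of polylogarithmic width at a time. It would be useful to find an efficiently computable approximation with this property.

\appendix
\section{Proof of Lemma~\ref{lem:cell}}\label{sec:app}
Suppose first that $K=\{t\}$ is a singleton. Then $w(a)$ is within $e^{-3L}$ of $1/4$ whenever $d(a,t)\le L$, and the other points contribute at most $2ke^{-L^2}\beta(t)$ to any of our mixtures. This gives parts~1 and~2. Part~3 is immediate, and part~4 follows from part~2 with $\tilde u=u$.

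\paragraph{Localization}
Now let $K=\{t_K,\ldots,t_K+\ell\}$, so that $t_K=\Theta(t_0)$, $\ell\ge L^6$, and $K$ has width at most $1$. Let $\eta:=e^{-10L}$. Call $a$ \emph{near} if $d(a,t_K)\le2L$, and put $v:=\log(a/t_K)$. For near $a$,
\[
\ell|v|\le\rho\quad\text{for some }\rho=\cO(1/L),\qquad b|v|=\cO(L^{-5}).
\]
For a signed measure $Q$ of total variation at most $2k$, define
\[
F_Q(s):=\int_{\text{near}}e^{sv}\pi_a(t_K)\,dQ(a),\qquad0\le s\le\ell.
\]
For integer $s$ we have $\pi_a(t_K+s)=\kappa(s)e^{sv}\pi_a(t_K)$, where $\kappa(s):=\prod_{j=1}^s(1+j/t_K)^{-1}$ is decreasing and lies in $[1/2,1]$. Points that are not near are at distance at least $L$ from $K$. By~\eqref{eq:poi},
\begin{equation}\label{eq:near}
\pi_Q(t_K+s)=\kappa(s)F_Q(s)+\cO(\eta\beta_K).
\end{equation}

\paragraph{Part 1}
The derivative of $\log w$ with respect to $\log a$ is at most $b$ in absolute value. So $w(a)=\Theta(w_K)$ for near $a$, and $F_{G'}=\Omega(w_KF_G+F_{\hat G})$. Since $G'$ is nonnegative, $|F_{G'}'|\le(\rho/\ell)F_{G'}$. Let $\tilde h(s):=\kappa(s)F_{G'}(s)+\beta(t_K+s)$. By~\eqref{eq:near}, $h=(1+\cO(\eta))\tilde h$. It follows that $\tilde h=\Theta(h_K)$ and $\|\tilde h\|_{\rm var}=\cO(h_K)$. Applying~\eqref{eq:near} to $G$ and $\hat G$ completes part~1.

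\paragraph{Derivatives}
Let $P$ be the Taylor polynomial of $F_\Delta$ at $0$ of degree $L$. Expanding $e^{sv}$ shows that for all $j\ge0$, on $[0,\ell]$,
\[
|F_\Delta^{(j)}-P^{(j)}|\le4k\rho^L\beta_K\ell^{-j}\le\eta\beta_K\ell^{-j}.
\]
By~\eqref{eq:near}, $|P|=\cO(A_K)$ at the integers of $[0,\ell]$. Markov's polynomial inequality states that $\max|P'|\le(2L^2/\ell)\max|P|$ on this interval. Since $\ell\ge L^6$, it follows that $|P|=\cO(A_K)$ on the whole interval. Iterating the inequality gives an absolute constant $C$ such that
\begin{equation}\label{eq:der}
|F_\Delta^{(j)}|\le C(2L^2/\ell)^jA_K\quad\text{on }[0,\ell],\text{ for all }j\ge0.
\end{equation}

\paragraph{Part 3}
If $\max_K|D|\le\beta_K$, then $A_K\le2\beta_K$ and we are done. Otherwise $|F_\Delta|\ge A_K/3$ at some integer, by~\eqref{eq:near}. By~\eqref{eq:der} with $j=1$, we have $|F_\Delta|\ge A_K/4$ at $\Omega(\ell/L^2)$ integers. At each of them $|D|\ge A_K/10$.

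\paragraph{Parts 2 and 4}
For complex $|z|\le1/b$, both $e^{bz}$ and $e^{-bz}$ have real part at least $1/6$. So $z\mapsto w(t_Ke^z)$ extends analytically to this disc and is bounded there by $6w_K$. Its Taylor coefficients satisfy $c_0=w_K$ and $|c_j|\le6w_Kb^j$. Integrating the series term by term,
\[
F_{w\Delta}=\sum_{j\ge0}c_jF_\Delta^{(j)}.
\]
Since $2bL^2/\ell=\cO(L^{-2})$, inequality~\eqref{eq:der} gives
\[
|F_{w\Delta}-w_KF_\Delta|=\cO(L^{-2}w_KA_K),\qquad|F_{w\Delta}'|=\cO(L^2w_KA_K/\ell).
\]
As $w_K\ge e^{-5L}$, we have $\eta\beta_K\le L^{-2}w_KA_K$. The first bound and~\eqref{eq:near} therefore prove part~2.

For part~4, take $\tilde u:=\kappa F_{w\Delta}/\tilde h$. The numerator has maximum $\cO(w_KA_K)$ and variation $\cO(L^2w_KA_K)$. The denominator is $\Theta(h_K)$ and has variation $\cO(h_K)$. This bounds $\|\tilde u\|_{\rm var}$. By part~1, $|\tilde u|=\cO(1)$, and so~\eqref{eq:near} gives $|u-\tilde u|=\cO(\eta)=\cO(1/k)$.\qed

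\begin{thebibliography}{99}
\bibitem{ADOS} J.~Acharya, H.~Das, A.~Orlitsky, and A.~T.~Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In \emph{ICML}, 2017.
\bibitem{AOST} J.~Acharya, A.~Orlitsky, A.~T.~Suresh, and H.~Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 63(1):38--56, 2017.
\bibitem{ACSS} N.~Anari, M.~Charikar, K.~Shiragur, and A.~Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425, 2020.
\bibitem{CSS} M.~Charikar, K.~Shiragur, and A.~Sidford. A general framework for symmetric property estimation. In \emph{NeurIPS}, 2019. arXiv:2003.00844.
\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price. Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579, 2016.
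\bibitem{Gra} P.~Grassberger. Finite sample corrections to entropy and dimension estimates. \emph{Phys. Lett. A}, 128:369--373, 1988.
\bibitem{Han} Y.~Han. On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964, 2020.
\bibitem{HMQ} Y.~Han, U.~Mart\'inez Le\'on, and J.~Qian. Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396, 2026.
\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{HNSW} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu. Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
\bibitem{HS} Y.~Han and K.~Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In \emph{SODA}, 2021. arXiv:2004.03166.
\bibitem{HO} Y.~Hao and A.~Orlitsky. The broad optimality of profile maximum likelihood. arXiv:1906.03794, 2019.
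\bibitem{HO20} Y.~Hao and A.~Orlitsky. Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.
\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11(1):286--295, 1983.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.
\bibitem{OS} M.~Obremski and M.~Skorski. R\'enyi entropy estimation revisited. In \emph{APPROX/RANDOM}, 2017.
\bibitem{OSVZ} A.~Orlitsky, N.~P.~Santhanam, K.~Viswanathan, and J.~Zhang. On modeling profiles instead of values. In \emph{UAI}, 2004.
\bibitem{OSW} A.~Orlitsky, A.~T.~Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 113(47):13283--13288, 2016.
\bibitem{Pan} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 54(10):4750--4755, 2008.
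\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{Sin} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35(2):876--879, 1964.
\bibitem{Wang} Q.~Wang. Settling the sample complexity of R\'enyi entropy estimation. arXiv:2610.10389, 2026.
\end{thebibliography}
\end{document}
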